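# The Worst-Case Noise-Driven Disagreement of Dif-MAML over Doubly-Stochastic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Agents running diffusion-based meta-learning disagree even when they share one task distribution, because they sample independently. We determine how large this disagreement can be in terms of the number of agents and the mixing rate. Consider $K\ge3$ such agents with a smooth meta-objective, gradient-noise variance of order $C^2$, and a sufficiently small step-size $\mu$. Over nonnegative, primitive, doubly-stochastic combination matrices with mixing rate at most $\lambda$, the worst steady-state mean-square disagreement is of order

$$\mu^2C^2\Big(K+\frac{\sqrt K}{1-\lambda}\Big).$$

A sparse chain attains this order. For self-weights of at least $1/2$ and $\lambda\ge1/2$, the worst-case order is $\mu^2C^2\sqrt K/(1-\lambda)$. The square root depends on the nonnegativity of the weights and fails for general contractions.

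**Index Terms**—meta-learning, diffusion, network disagreement, noisy consensus, non-reversible Markov chains

## I. INTRODUCTION AND RELATED WORK

Let $K$ agents seek a common launch model $w$ for model-agnostic meta-learning (MAML) [2]. Agent $k$ draws tasks $t$, each with a loss $Q_k^{(t)}$ and a risk $J_k^{(t)}$. It adapts to a task by one gradient step of size $\alpha$ on a data batch $\mathcal X_{in}$. The resulting adjusted objectives are

$$\widehat J_k(w)=\mathbb E\,J_k^{(t)}\big(w-\alpha\nabla Q_k^{(t)}(w;\mathcal X_{in})\big),\qquad \widehat J=\frac1K\sum_{k=1}^K\widehat J_k. \tag{1}$$

Kayaalp, Vlaski and Sayed [1] proposed Dif-MAML to minimize $\widehat J$ without a server. They allow any primitive doubly-stochastic combination matrix $A$, symmetric or not. They summarize it by its *mixing rate* $\lambda_2$, the largest modulus among its eigenvalues other than $1$.

In their classification experiment all agents have the same task distribution, so only sampling noise keeps the agents apart. This suggests a question: **for a given mixing rate, how far apart can sampling noise drive the agents?** Theorem 1 of [1] states a bound that does not depend on $K$. The usual contraction argument gives such a bound for symmetric $A$. We show that it fails in general, and we find the correct order.

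For symmetric weights, the disagreement caused by additive noise is an explicit function of the eigenvalues [3]. Reference [4] treats reversible weights through hitting times and Kemeny's constant. Results for non-reversible weights use additional information, such as effective resistances of a reversibilized chain [5] or, for gradient tracking, the conditioning of the eigenvectors [6].

Another line of work bounds powers and resolvents of non-normal matrices using only their eigenvalues and size [7], [8]. Relatedly, [9] shows that a doubly-stochastic matrix can have zero mixing rate and yet a severe bottleneck; see also [10]. Applied to our question, the method of [7], [8] gives $O(\mu^2C^2K/(1-\lambda_2))$. We know of no better published bound in terms of $K$ and $\lambda_2$. No argument that uses only contractivity and the spectral radius can improve this order (Section IV-B).

**Contributions.** For nonnegative, primitive, doubly-stochastic matrices with $K\ge3$ and $\lambda_2\le\lambda$, we prove that the worst amplification of independent noise has order $K+\sqrt K/(1-\lambda)$. The main work is the upper bound, which uses the return times of a random walk to obtain an isoperimetric inequality along the time axis. For self-weights bounded below, we prove a second bound with explicit constants in terms of the whole spectrum. We then transfer these results to Dif-MAML with smooth non-convex objectives and small step-sizes.

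## II. DIF-MAML AND ITS NOISE GAIN

With a task batch $\mathcal S_k$ and independent data batches $\mathcal X_{in}^{(t)},\mathcal X_o^{(t)}$, agent $k$ forms the stochastic meta-gradient

$$\nabla\overline Q_k(w)=\frac1{|\mathcal S_k|}\sum_{t\in\mathcal S_k}\big(I-\alpha\nabla^2Q_k^{(t)}(w;\mathcal X^{(t)}_{in})\big)\nabla Q_k^{(t)}\big(w-\alpha\nabla Q_k^{(t)}(w;\mathcal X^{(t)}_{in});\mathcal X^{(t)}_o\big).$$

Starting from deterministic launch models, Dif-MAML iterates

$$\boldsymbol\phi_{k,i}=\boldsymbol w_{k,i-1}-\mu\nabla\overline Q_k(\boldsymbol w_{k,i-1}),\qquad \boldsymbol w_{k,i}=\sum_{\ell=1}^Ka_{\ell k}\boldsymbol\phi_{\ell,i}. \tag{2}$$

The centroid and the network disagreement are

$$\boldsymbol w_{c,i}=\frac1K\sum_k\boldsymbol w_{k,i},\qquad D_i=\frac1K\sum_k\mathbb E\|\boldsymbol w_{k,i}-\boldsymbol w_{c,i}\|^2 .$$

Put $P=A^{\mathsf T}$ and $\Pi=\mathbb 1\mathbb 1^{\mathsf T}/K$. We define the *noise gain*

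$$\Gamma(A)=\frac1K\sum_{n\ge1}\|P^n-\Pi\|_F^2 . \tag{3}$$

It is the steady-state disagreement when independent noise of unit variance is injected at every agent before each combination step.

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive universal constants.

## III. PERFORMANCE RESULTS

The proofs are given in the appendices.

### A. Assumptions

**Assumption 1 (Meta-gradients).** Each $\nabla\widehat J_k$ is $\widehat L$-Lipschitz. For every $w$, the noise $\nabla\overline Q_k(w)-\nabla\widehat J_k(w)$ has mean zero and second moment at most $C^2$. Samples are independent across agents and iterations.

The smoothness and moment properties are derived in [1, Eq. (17), Lemmas 3 and 4] from conditions on the task losses.

**Assumption 2 (Task dissimilarity).** For every $w$, $\frac1K\sum_k\|\nabla\widehat J_k(w)-\nabla\widehat J(w)\|^2\le\zeta^2$.

Agents with the same task distribution and inner batch size have $\zeta=0$.

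**Assumption 3 (Combination matrix).** We have $K\ge3$. The matrix $A$ is nonnegative, doubly stochastic and primitive, with $\lambda_2\le\lambda<1$.

### B. Worst-Case Noise Gain

Let $z_2,\dots,z_K$ be the eigenvalues of $A$ other than $1$, with multiplicity, and set

$$\tau=\sum_{j=2}^K\frac{1+|z_j|}{1-|z_j|}\le\frac{2K}{1-\lambda}.$$

We first record what contractivity gives. The proof uses Blaschke products, as in [7].

**Lemma 1 (Contraction bound).** *Under Assumption 3, $\sum_{n\ge0}\|P^nx\|^2\le\tau\|x\|^2$ for all $x\perp\mathbb 1$. Consequently $\Gamma(A)\le\tau$ and, with $N=\lfloor4\tau\rfloor$,*

$$\sum_{n\ge1}\|P^n-\Pi\|\le8\tau,\qquad K\Gamma(A)\le\frac43\sum_{n=1}^N\|P^n-\Pi\|_F^2 . \tag{4}$$

The main result improves the resulting bound $2K/(1-\lambda)$ by a factor of order $\min\{\sqrt K,1/(1-\lambda)\}$.

**Theorem 1 (Worst-case noise gain).** *For every $K\ge3$ and $\lambda\in[0,1)$, the supremum over the matrices satisfying Assumption 3 obeys*

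$$\sup_A\Gamma(A)\asymp K+\frac{\sqrt K}{1-\lambda}. \tag{5}$$

*This order is attained by a matrix with $a_{\ell k}=0$ whenever $|\ell-k|>2$.*

Informally, a noise sample can affect the disagreement for about $K/(1-\lambda)$ iterations. For $K$ iterations it can be passed almost intact from agent to agent. To last longer it must revisit agents, and this makes its progress random. Aldous and Shepp [11] showed that a continuous-time passage through $K$ states has relative standard deviation at least $K^{-1/2}$. One therefore expects a long-lived sample to be spread over at least $\sqrt K$ agents, which reduces its energy by that factor.

The first term in (5) disappears when every agent keeps a fixed share of its own model.

**Theorem 2 (Positive self-weights).** *Under Assumption 3, if $a_{kk}\ge a>0$ for all $k$, then*

$$\Gamma(A)\le14\sqrt{\frac Ka}\cdot\frac\tau K\le\frac{28\sqrt{K/a}}{1-\lambda}. \tag{6}$$

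*For $a=1/2$ and $\lambda\ge1/2$, the supremum of $\Gamma$ over these matrices is $\asymp\sqrt K/(1-\lambda)$.*

For symmetric $A$, diagonalization gives $1+\Gamma(A)\asymp\tau/K$. Thus, when self-weights are bounded below by a constant, asymmetry costs at most a factor of order $\sqrt K$ over the prediction from the eigenvalues.

### C. Convergence of Dif-MAML

The next result combines the noise gain with a centroid analysis of the kind used in [1], [12].

**Theorem 3 (Network disagreement).** *Let Assumptions 1–3 hold and let $\mu\le(1-\lambda)/(32K\widehat L)$. Then*

$$\limsup_{i\to\infty}\sqrt{D_i}\le2\mu\big(C\sqrt{\Gamma(A)}+8\tau\zeta\big). \tag{7}$$

*If all agents start from the same model, this bound holds at every iteration.*

*Suppose also that $\zeta=0$, that the second moment of the noise is at least $C_0^2>0$ for all $k$ and $w$, and that $\mu\le(1-\lambda)C_0/(64K\widehat LC)$. Then*

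$$\liminf_{i\to\infty}D_i\ge\tfrac14\mu^2C_0^2\,\Gamma(A). \tag{8}$$

Theorems 1 and 3 answer our question. For every problem with $\zeta=0$ and $C_0\asymp C$, and for these step-sizes, the worst steady-state disagreement has order $\mu^2C^2(K+\sqrt K/(1-\lambda))$.

**Corollary 1 (Stationary points).** *Let Assumptions 1–3 hold with $\zeta=0$ and $\widehat J\ge\widehat J^o$, and let all agents start from $w_0$. There is a universal $c>0$ such that, if $\mu\widehat L\le c/(K^2+K^{3/2}/(1-\lambda))$, then for every $n\ge1$,*

$$\frac1n\sum_{i=0}^{n-1}\mathbb E\|\nabla\widehat J(\boldsymbol w_{c,i})\|^2\le\frac{2(\widehat J(w_0)-\widehat J^o)}{\mu n}+\frac{2\mu\widehat LC^2}{K}. \tag{9}$$

Up to a factor of two, this is the standard guarantee for a server that averages all $K$ meta-gradients. Lemma 1 alone would give it for $\mu\widehat L\lesssim(1-\lambda)/K^2$.

## IV. EXAMPLES

### A. A Chain Network

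Place the agents on a line and let $e_y$ denote the standard basis vectors. For $1\le y<K$, define the pairwise exchange

$$E_y=I-\theta_y(e_y-e_{y+1})(e_y-e_{y+1})^{\mathsf T},\qquad\theta_y=\frac y{y+1}.$$

Perform the odd exchanges, then the even ones, and add a self-weight $\beta\in[0,1)$:

$$R=\Big(\prod_{y\text{ even}}E_y\Big)\Big(\prod_{y\text{ odd}}E_y\Big),\qquad A_\beta^{\mathsf T}=\beta I+(1-\beta)R. \tag{10}$$

Each agent listens only to agents within distance two. The $\theta_y$ are the reciprocal pivots of the tridiagonal matrix with rows $(-1,2,-1)$. Such pivots are known to make successive over-relaxation nilpotent [13]. The motion along the chain resembles the lifted walk of [14].

**Lemma 2 (Noise gain of the chain).** *For $K\ge3$, the matrix $A_\beta$ is nonnegative, doubly stochastic and primitive, with mixing rate $\beta$. Moreover, $\Gamma(A_0)\gtrsim K$, and $\Gamma(A_\beta)\gtrsim\sqrt K/(1-\beta)$ for $\beta\ge1/2$.*

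For instance, take the scalar loss $Q(w;x)=xw$, with $x=\pm1$ equally likely and batches of size one. It satisfies the assumptions of [1] with constants independent of $K$, and $C=C_0=1$. On $A_{1/2}$, Theorem 3 gives $\liminf D_i\gtrsim\mu^2\sqrt K$ for small $\mu$. Hence the size-independent bound of [1, Theorem 1] does not extend to all the matrices allowed there.

### B. Negative Weights

Let $S$ be the nilpotent shift in a real orthonormal basis of $\mathbb 1^\perp$. Let $P$ fix $\mathbb 1$ and act on $\mathbb 1^\perp$ as $(S+\lambda I)(I+\lambda S)^{-1}$. This matrix has unit row and column sums and mixing rate $\lambda$. It is a contraction, by identity (11) below applied to $S$.

Identity (12) with $z=\lambda$ gives, for each basis vector $x$,

$$U(x)-U(Sx)=\frac{\|(I+\lambda S)x\|^2}{1-\lambda^2}\ge\frac1{1-\lambda^2},\qquad U(x)=\sum_{n\ge0}\|P^nx\|^2 .$$

Telescoping and summing over the basis yields $\Gamma\ge\frac{K-1}{2(1-\lambda^2)}-1$. Thus Theorem 1 fails if nonnegativity is replaced by contractivity.

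## V. CONCLUSION AND FUTURE WORK

Over nonnegative, primitive, doubly-stochastic matrices with $K\ge3$ and mixing rate at most $\lambda$, the worst noise gain has order $K+\sqrt K/(1-\lambda)$. This determines the worst small-step disagreement of Dif-MAML for agents with a common smooth objective and independent, non-degenerate noise. We have not optimized the constants, and we do not claim that the $\zeta$-term in (7) or the step-size range of Corollary 1 is sharp. Natural next steps are a version of (5) in terms of the whole spectrum and an extension to left-stochastic matrices.

## APPENDIX A: PROOF OF LEMMA 1

Work on the complex subspace $\mathbb 1^\perp$, where $\|P\|\le1$ and $P^n\to0$. For $|z|<1$, expanding the squares gives

$$\|(I-\bar zP)v\|^2-\|(P-zI)v\|^2=(1-|z|^2)\big(\|v\|^2-\|Pv\|^2\big). \tag{11}$$

Hence $B_z=(P-zI)(I-\bar zP)^{-1}$ is a contraction. Let $U(x)=\sum_{n\ge0}\|P^nx\|^2$. Apply (11) to $P^n(I-\bar zP)^{-1}x$ and sum over $n$:

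$$U(x)-U(B_zx)=(1-|z|^2)\|(I-\bar zP)^{-1}x\|^2\le\frac{1+|z|}{1-|z|}\|x\|^2. \tag{12}$$

By Cayley–Hamilton, $B_{z_2}\cdots B_{z_K}=0$. Applying (12) once for each factor gives $U(x)\le\tau\|x\|^2$. Summing over an orthonormal basis gives $\Gamma\le\tau$.

Since $\|P^nx\|$ is nonincreasing, $\|P^N-\Pi\|^2\le\tau/(N+1)\le1/4$. Splitting the sums in (4) into blocks of length $N$ proves both inequalities. ∎

## APPENDIX B: PROOF OF THEOREM 1

The lower bound follows from Lemma 2. Use $A_0$ if $\lambda<1/2$, and otherwise whichever of $A_0$ and $A_\lambda$ has the larger gain. We now prove the upper bound. In this appendix $x,y$ denote agents and $k,n$ denote times.

### 1) Reduction to counting large entries

Put $h=1/(1-\lambda)$, $t_0=16Kh$, $r=1-1/t_0$ and $W=rP$. Let $p_n(y,x)=[W^n]_{yx}$. These are the transition probabilities of a Markov chain $Y$ that is killed with probability $1-r$ at each step. We have

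$$\sum_{n\ge0}\sum_xp_n(y,x)=t_0,\qquad \operatorname{Tr}W^k\le r^k(1+K\lambda^k),\qquad\lambda\le e^{-1/h}. \tag{13}$$

Since $2N\le t_0$, we have $r^{2n}\ge1/4$ for $n\le N$. Therefore (4) gives

$$K\Gamma(A)\lesssim\sum_{n,y,x}p_n(y,x)^2 .$$

By (13), entries not exceeding $3/\sqrt K$ contribute at most $3\sqrt K\,t_0\lesssim K^{3/2}h$.

For the other entries, consider the levels $\sigma=2^j/\sqrt K<1/3$, $j\ge0$. At a given level define

$$Z_y=\#\{(n,x):p_n(y,x)>3\sigma\},\qquad\Lambda=1+\ln(K\sigma^2).$$

Entries in $(3\sigma,6\sigma]$ contribute at most $36\sigma^2\sum_yZ_y$. We will prove

$$\sigma^2\sum_yZ_y\lesssim\sigma K^2+\sigma Kh\ln K+\frac{Kh\Lambda}\sigma. \tag{14}$$

Over all levels, $\sum\sigma\le1$ and $\sum\Lambda/\sigma\lesssim\sqrt K$. Thus (14) implies $K\Gamma(A)\lesssim K^2+K^{3/2}h$, as required.

### 2) Three classes of agents

Fix a level $\sigma$ and set

$$H=\lceil h\Lambda\rceil,\qquad H_1=\lceil h(\sigma^{-2}+\ln K)\rceil\ge H.$$

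For an agent $y$, write $u_k=p_k(y,y)$. Let $k_y$ be the last time at which $u_k>\sigma$. It exists because $u_0=1$ and $u_k\le r^k$. Define

$$g_y=\sum_{k=0}^{H}u_k,\qquad m_y=\sum_{H<k\le H_1}u_k,\qquad G_y=\sum_{k=0}^{k_y}u_k .$$

Splitting a path at its last visit to $y$ gives $p_n(y,x)=\sum_{k\le n}u_k\,\eta_{n-k}$. Here $\eta_j$ is the total weight of paths of length $j$ from $y$ to $x$ that do not revisit $y$. Read backwards, $\eta_j$ is the probability that the chain with substochastic kernel $W^{\mathsf T}$, started at $x$, first hits $y$ at time $j$. Hence $\sum_j\eta_j\le1$, and Jensen's inequality yields

$$\sum_{n\ge0}\big(p_n(y,x)-\sigma\big)_+\le\sum_{k\ge0}(u_k-\sigma)_+\le G_y\qquad\text{for every }x. \tag{15}$$

We divide the agents as follows.

- Class I: $G_y>2(g_y+m_y)$.
- Class II: not in class I, and $g_y\le\max\{2,m_y\}$.
- Class III: all remaining agents. These satisfy $g_y>2$ and $G_y\le4g_y$.

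### 3) Class I is small

Give each closed path $(y_0,\dots,y_k=y_0)$ the weight $\prod_{j<k}W_{y_jy_{j+1}}$. The total weight is $\operatorname{Tr}W^k$. Let $V$ count the indices $j<k$ with $y_j=y$. The weights are invariant under rotation of the path. Hence the weighted sums of $V$ and $V^2$ are $ku_k$ and $k\sum_{j=0}^{k-1}u_ju_{k-j}$, respectively. Cauchy–Schwarz and $u_{k-j}\le1$ give

$$ku_k^2\le\operatorname{Tr}(W^k)\sum_{j=0}^{k-1}u_j. \tag{16}$$

For $y$ in class I, we have $k_y>H_1$ and $\sum_{H_1<k\le k_y}u_k\ge G_y/2$. By (13), $\operatorname{Tr}W^k\le2r^k$ for $k>H_1$. Thus (16) at $k=k_y$ gives $k_y\sigma^2\le2G_y$, and so

$$\sum_{k>H_1}\frac{p_k(y,y)}k\ge\frac{G_y}{2k_y}\ge\frac{\sigma^2}4 .$$

The sum of the left side over all agents is at most

$$\sum_{k>H_1}\frac{2r^k}k\le2+2\max\Big\{0,\ln\frac{t_0}{H_1}\Big\}\lesssim\Lambda,$$

because $t_0/H_1\le16K\sigma^2$. Class I therefore contains $\lesssim\Lambda/\sigma^2$ agents. Each has $Z_y\le t_0/(3\sigma)$ by (13). Their contribution to the left side of (14) is $\lesssim Kh\Lambda/\sigma$.

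### 4) Class II has few returns

In this class $G_y\le4+4m_y$, so (15) gives $Z_y\le KG_y/(2\sigma)\le2K(1+m_y)/\sigma$. By (13),

$$\sum_ym_y\le H_1+Khe^{-\Lambda}\lesssim\frac h{\sigma^2}+h\ln K .$$

The contribution of class II is therefore $\lesssim\sigma K^2+Kh/\sigma+\sigma Kh\ln K$.

### 5) Class III: a distribution of return times

Fix $y$ in class III and put $q=\lfloor g_y/2\rfloor\ge1$. Then $G_y\le16q$. Start $Y$ at $y$, and let $V$ now count its returns to $y$ at times $1,\dots,H$. The strong Markov property gives $\mathbb P(V\ge jq)\le\mathbb P(V\ge q)^j$. Hence

$$g_y=\sum_{j\ge0}\mathbb P(V\ge j)\le\frac q{1-\mathbb P(V\ge q)},$$

so $\mathbb P(V\ge q)\ge1/2$.

Choose an index uniformly from $\{1,\dots,q\}$, independently of $Y$. Let $\rho$ be the time of the return with that index, with $\rho=\infty$ if it never occurs. Define $\nu_y(k)=\mathbb P(\rho=k)$ for $1\le k\le H$, and $\nu_y(k)=0$ otherwise. Then

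$$\tfrac12\le\sum_k\nu_y(k)\le1,\qquad\nu_y(k)\le1/q. \tag{17}$$

For a sequence $b=(b_n)_{n\ge0}$, define

$$\mathcal E_y(b)=\sum_{n\ge0}\sum_k\nu_y(k)(b_n-b_{n+k})^2.$$

We apply this form to the truncated sequences

$$b^{y,x}_n=\chi(p_n(y,x)),\qquad\chi(s)=\min\{(s-2\sigma)_+,\sigma\}.$$

By (15), each $b^{y,x}$ has at most $16q/\sigma$ nonzero terms. Also $\sigma^2Z_y\le\sum_x\|b^{y,x}\|^2$.

### 6) Class III: the total energy is small

This step is in the spirit of the zero-two law [15]: shifting time by a return time changes the transition probabilities little.

Let $\psi(s)=\int_0^s\chi$. Since $0\le\chi'\le1$ almost everywhere,

$$\psi(s')-\psi(s)-\chi(s)(s'-s)\ge\tfrac12\big(\chi(s')-\chi(s)\big)^2. \tag{18}$$

Fix $x$ and put $\Psi_n=\sum_y\psi(p_n(y,x))$, so that $\Psi_0=\psi(1)\le\sigma$. For fixed $n$, the process $M_j=p_{n-j}(Y_j,x)$, $0\le j\le n$, is a martingale, where $M_j=0$ after killing.

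Let $n'=\min\{H,n\}$ and $\rho'=\min\{\rho,n'\}$. On the event $\rho=k\le n'$, we have $M_{\rho'}=p_{n-k}(y,x)$. Optional stopping, convexity of $\psi$, and (18) give

$$\frac12\sum_{k\le n}\nu_y(k)\big(b^{y,x}_{n-k}-b^{y,x}_n\big)^2\le\mathbb E_y\psi(M_{\rho'})-\psi(M_0)\le\mathbb E_y\psi(M_{n'})-\psi(M_0).$$

The last expression is nonnegative for every starting agent, whatever its class. The column sums of $W^{n'}$ are at most one, so its sum over all $y$ is at most $\Psi_{(n-H)_+}-\Psi_n$. Summing over $n$ telescopes to at most $H\Psi_0$. Summing also over $x$, we obtain

$$\sum_{y\text{ in class III}}\ \sum_x\mathcal E_y(b^{y,x})\le2HK\sigma. \tag{19}$$

### 7) Class III: isoperimetry in time

Let $\mathcal I$ be a set of at most $16q/\sigma$ nonnegative integers. If $n$ is its $j$-th largest element, only $j-1$ positive shifts keep $n$ in $\mathcal I$. By (17), the shifts that take $n$ out of $\mathcal I$ have weight at least $1/2-(j-1)/q$. This is at least $1/4$ for $j\le1+q/4$. Hence

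$$\sum_{n\in\mathcal I}\ \sum_{k:\,n+k\notin\mathcal I}\nu_y(k)\ge\frac14\min\Big\{|\mathcal I|,\frac q4\Big\}\ge\frac{\sigma|\mathcal I|}{256}.$$

Take $b=b^{y,x}$, apply this to $\mathcal I=\{n:b_n^2>s\}$, and integrate over $s>0$. Using $(b_n^2-b_{n+k}^2)_+\le2b_n|b_n-b_{n+k}|$ and Cauchy–Schwarz,

$$\frac\sigma{256}\|b\|^2\le\sum_{n,k}\nu_y(k)(b_n^2-b_{n+k}^2)_+\le2\|b\|\sqrt{\mathcal E_y(b)} .$$

Thus $\|b\|^2\lesssim\mathcal E_y(b)/\sigma^2$. By (19), class III contributes $\lesssim HK/\sigma\lesssim Kh\Lambda/\sigma$. This proves (14) and the theorem. ∎

## APPENDIX C: PROOF OF THEOREM 2

The lower bound is Lemma 2 with $\beta=\lambda$. For the upper bound we use Nash's method [16] and a sorting argument that goes back to Fiedler [17], with weights given by hitting times.

**Cuts.** Let $t(x,y)$ be the mean hitting time of $y$ from $x$ under $P$, with $t(y,y)=0$. Kemeny's identity for irreducible chains [18] states that, for every $x$,

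$$\frac1K\sum_yt(x,y)=\sum_{j=2}^K\frac1{1-z_j}.$$

The right side is at most $\tau$. Put $t_y=\max_xt(x,y)$. Averaging $t(x,y)\le t(x,v)+t(v,y)$ over $v$ gives $t_y\le\tau+\frac1K\sum_vt(v,y)$. Hence $\sum_yt_y\le2K\tau$.

For a set $S$ of agents, let $F(S)=\sum_{k\in S,\ell\notin S}P_{k\ell}$. By double stochasticity this also equals the flow into $S$. If $y\in S$, summing the identity $t(k,y)-\sum_\ell P_{k\ell}t(\ell,y)=1$ over $k\notin S$ gives

$$K-|S|\le t_yF(S). \tag{20}$$

**A weighted Nash inequality.** Let $f$ be a probability vector, sorted so that $f(y_1)\ge\dots\ge f(y_K)$. Put $d_j=f(y_j)-f(y_{j+1})$ and $m=\lfloor K/2\rfloor$. The matrix $P^{\mathsf T}P$ is symmetric and stochastic, with off-diagonal entries at least $a(P_{k\ell}+P_{\ell k})$. Therefore

$$\|f\|^2-\|Pf\|^2\ge a\sum_{k,\ell}P_{k\ell}(f(k)-f(\ell))^2\ge2a\sum_{j<K}F(\{y_1,\dots,y_j\})d_j^2\ge aK\sum_{j\le m}\frac{d_j^2}{t_{y_j}}.$$

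The second step bounds the square of a sum of gaps below by the sum of their squares. The third uses (20).

Let $\delta=f(y_1)-f(y_{m+1})$. Telescoping $(f(y_j)-f(y_{m+1}))^{3/2}$ gives $\delta^{3/2}\le\frac32\sum_{j\le m}\sqrt{f(y_j)}\,d_j$. Cauchy–Schwarz then yields

$$\delta^3\le\frac9{4aK}\big(\|f\|^2-\|Pf\|^2\big)\sum_yf(y)t_y .$$

Also $\|f\|^2\le f(y_1)\le\delta+2/K$.

**Decay.** Apply these inequalities to the $K$ columns of $P^n$, whose sum is $\mathbb 1$. With $\Phi_n=\|P^n\|_F^2$, Hölder's inequality gives

$$(\Phi_n-2)_+^3\le\frac{9K\tau}{2a}(\Phi_n-\Phi_{n+1}).$$

As long as $\Phi_{n+1}>2$, it follows that $(\Phi_{n+1}-2)^{-2}\ge(\Phi_n-2)^{-2}+4a/(9K\tau)$. Hence, for $n\ge1$,

$$\|P^n-\Pi\|_F^2=\Phi_n-1\le1+\frac32\sqrt{\frac{K\tau}{an}} .$$

By (4), $K\Gamma(A)\le\frac43\big(4\tau+6\tau\sqrt{K/a}\big)\le14\tau\sqrt{K/a}$. ∎

## APPENDIX D: PROOF OF LEMMA 2

**Spectrum.** Each $E_y$ is nonnegative and doubly stochastic. Let $s_y=e_1+\dots+e_y$ and $s_0=0$. Then $E_ys_x=s_x$ for $x\ne y$, and

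$$E_ys_y=(1-2\theta_y)s_y+\theta_y(s_{y-1}+s_{y+1}).$$

With $\theta_0=0$, we have $1-2\theta_y+\theta_y\theta_{y-1}=0$. Induction on $y$ gives $E_1\cdots E_ys_y=\theta_ys_{y+1}$. Thus $E_1\cdots E_{K-1}$ sends $s_y$ to $\theta_ys_{y+1}$ for $y<K$ and fixes $s_K$. Its eigenvalues are $1,0,\dots,0$.

The matrix $R$ has the same eigenvalues, by the standard reordering argument for Coxeter elements. Cyclic rotation of a product preserves its characteristic polynomial. Suppose the product contains the block $E_1\cdots E_j$. Rotate this block to the front. It commutes with every remaining factor except $E_{j+1}$, so it can be moved right until it immediately precedes $E_{j+1}$. Repeating this produces $E_1\cdots E_{K-1}$.

Consequently $R^{K-1}=\Pi$, and $A_\beta$ is primitive with mixing rate $\beta$.

**Noise gain.** For odd $y$ with $y+2j\le K$, the path that moves right at every exchange shows that

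$$[R^j]_{y+2j,\,y}\ge\theta_y\cdots\theta_{y+2j-1}=\frac y{y+2j}.$$

Let $P=A_\beta^{\mathsf T}$, $K\ge8$ and $1\le n\le K/(8(1-\beta))$. Then $P^n=\sum_j\pi_jR^j$, where $\pi$ is the binomial law with parameters $n$ and $1-\beta$. Its mean is at most $K/8$ and its variance is at most $\beta K/8$.

By the Markov and Chebyshev inequalities, $\pi$ puts mass at least $1/4$ on a set of at most $1+\sqrt{2\beta K}$ integers $j\le K/4$. There are at least $K/16$ odd integers $y\in[K/4,K/2]$. For these $y$ and $j$, we have $[P^n]_{y+2j,y}\ge\pi_j/4$. Cauchy–Schwarz gives

$$\|P^n\|_F^2\ge\frac K{4096\,(1+\sqrt{2\beta K})}.$$

For $K$ at least a universal $K_0$, the right side is at least $2$. Then $\|P^n-\Pi\|_F^2=\|P^n\|_F^2-1$ is at least half of it. Summing over $n$ gives

$$\Gamma(A_\beta)\gtrsim\frac K{(1-\beta)(1+\sqrt{\beta K})},$$

which implies both claims.

For $3\le K<K_0$, note that $R_{13}=0$, so $\Gamma(A_0)\ge K^{-3}$. Also $\|P^n-\Pi\|_F\ge\beta^n$, so $\Gamma(A_\beta)\ge1/(8K(1-\beta))$ for $\beta\ge1/2$. Adjusting the universal constants covers these values of $K$. ∎

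## APPENDIX E: PROOFS OF THEOREM 3 AND COROLLARY 1

**Theorem 3.** Let $X_i$, $F_i$ and $S_i$ have as their $k$-th rows $\boldsymbol w_{k,i}-\boldsymbol w_{c,i}$, the difference $\nabla\widehat J_k(\boldsymbol w_{k,i-1})-\nabla\widehat J(\boldsymbol w_{c,i-1})$, and the noise of agent $k$ at iteration $i$. Since $(P^n-\Pi)\mathbb 1=0$, recursion (2) gives

$$X_i=(P^i-\Pi)X_0-\mu\sum_{n=1}^i(P^n-\Pi)(F_{i-n+1}+S_{i-n+1}). \tag{21}$$

Measure random matrices in the norm $(\mathbb E\|\cdot\|_F^2/K)^{1/2}$, and put $d_i=\sqrt{D_i}$. The norm of $F_i$ is at most $\widehat Ld_{i-1}+\zeta$. Noise vectors at distinct agents or iterations are uncorrelated, so the noise part of (21) has norm at most $\mu C\sqrt\Gamma$. Therefore

$$d_i\le\|P^i-\Pi\|d_0+\mu C\sqrt\Gamma+\mu\sum_{n=1}^i\|P^n-\Pi\|(\widehat Ld_{i-n}+\zeta). \tag{22}$$

The step-size condition gives $8\mu\widehat L\tau\le1/2$. By (4) and induction, $d_i\le2d_0+2\mu(C\sqrt\Gamma+8\tau\zeta)$ for all $i$. This proves the claim for a common start. It also permits taking the upper limit in (22), which gives (7).

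Under the additional hypotheses, the norm of the noise part has lower limit at least $\mu C_0\sqrt\Gamma$. By (4) and (7), the norm of the rest of (21) has upper limit at most $16\mu^2\widehat L\tau C\sqrt\Gamma\le\mu C_0\sqrt\Gamma/2$. The reverse triangle inequality gives (8). ∎

**Corollary 1.** The centroid moves by $-\mu$ times the average stochastic meta-gradient. Its conditional mean differs from $\nabla\widehat J(\boldsymbol w_{c,i})$ by at most $\widehat L^2D_i$ in mean square. Its conditional variance is at most $C^2/K$. For $\mu\widehat L\le1$, the descent lemma gives

$$\mathbb E\widehat J(\boldsymbol w_{c,i+1})\le\mathbb E\widehat J(\boldsymbol w_{c,i})-\frac\mu2\mathbb E\|\nabla\widehat J(\boldsymbol w_{c,i})\|^2+\frac{\mu\widehat L^2}2D_i+\frac{\mu^2\widehat LC^2}{2K}.$$

For small enough universal $c$, Theorems 1 and 3 give $\widehat L^2D_i\le4\mu^2\widehat L^2C^2\Gamma\le\mu\widehat LC^2/K$. Summing over $i$ proves (9). ∎
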